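# The limits of submodular relaxation for inference in Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular relaxation (SMR) bounds the minimum of an MRF energy from below by encoding the labelings with binary variables and minimizing a submodular Lagrangian. The versions proposed by Osokin and Vetrov coincide with compact linear programs. General submodular functions have no compact linear description, so a better encoding with richer functions might have given more. We prove that in the worst case it does not. For every finite family of potentials, no submodular relaxation of polynomial size has a smaller integrality gap than the standard LP relaxation. The result is unconditional and allows arbitrary encodings, arbitrary linear constraints and arbitrary submodular functions, even ones that cannot be evaluated efficiently. In particular, the original SMR is worst-case optimal for associative and permuted $\mathcal P^n$-Potts potentials. The main tool is a strengthening of Jensen's inequality for Lovász extensions.

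## 1 Introduction

MAP inference in a Markov random field (MRF) asks for a labeling of minimum energy. The two main sources of tractability for this NP-hard problem are linear programming and submodularity. Osokin and Vetrov [1] use the second to obtain lower bounds. Their submodular relaxation (SMR) writes the energy as a submodular function of label indicators and auxiliary variables, and relaxes the linear constraints on these variables with Lagrange multipliers.

The scheme leaves much freedom: one can change the encoding, the submodular functions and the constraints. Yet every variant analyzed in [1] turns out to be a compact linear program (LP). We ask whether this is a limit of those variants or of the approach itself.

There are reasons to expect more from submodularity. Some submodular functions are not representable by graph cuts [2]. Some matroid polytopes need LPs of exponential size [3]. A submodular function can even take almost arbitrary prescribed values on exponentially many sets [4]. So the known lower bounds on the size of LPs do not answer the question.

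We define a general submodular relaxation, with size measured by the number of binary variables and the number of submodular functions. The complexity of these functions is not counted. We prove the following.

- A submodular relaxation of size $n^d$ on $n$ variables is, in the worst case, no tighter than level $50d$ of the Sherali–Adams hierarchy (theorem 4).
- For every finite family of potentials, the integrality gap of the standard LP relaxation persists in all submodular relaxations of polynomial size (theorem 5).
- Up to size $n^{c\log n/\log\log n}$, every submodular relaxation gives a bound close to $0$ on some binary pairwise energy whose minimum is close to $1/2$ (corollary 2). Semidefinite programming certifies about $0.43$ on the same energies.

These results rest on an inequality of independent interest (theorem 2). Let $F$ be the Lovász extension of a submodular function of $N$ variables and let $Z$ be a random vector. Then
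$$F(\mathbb EZ+e)+F(\mathbb EZ-e)\le 2\,\mathbb EF(Z)\quad\text{whenever}\quad |e_i-e_j|\le \frac{\mathbb E|Z_i-Z_j|}{O(\log^3N)}\ \text{ for all } i,j.$$

Sec. 2 discusses earlier work and sec. 3 fixes the notation. Sec. 4 defines the model, sec. 5 contains the analysis, and sec. 6 says what remains open. Proofs that follow known arguments are in the appendices.

## 2 Related works

**Submodular relaxations.** Besides SMR, the model below contains Ishikawa's construction [5], roof duality [6] and its generalization to terms of bounded order [7]. Pansari, Russell and Kumar [8] identify worst-case optimal submodular extensions for Potts and metric potentials by relating them to LP relaxations. Optimality of those LPs among efficient algorithms is a statement about computational hardness [9]. Arguments of this kind need a complexity assumption and efficiently computable functions. They also cannot show that the LP is optimal for potentials on which semidefinite programming beats it. The query lower bounds of [10] concern a different setting, where the submodular function is the input.

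**Sizes of convex relaxations.** The closest work is that of Chan, Lee, Raghavendra and Steurer [11]. They prove that LPs of polynomial size are no stronger than a constant level of the Sherali–Adams hierarchy. Their size bound was improved to $2^{n^{\Omega(1)}}$ for Max-Cut in [12], and a semidefinite analogue is in [13]. Ghosh and Tulsiani [14] transfer gaps of the standard LP to the hierarchy. Theorem 4 extends the theorem of [11] from linear inequalities to arbitrary submodular functions, each of which may stand for exponentially many inequalities.

**Borrowed techniques.** Random planting and approximation by functions of few variables come from [11]. Lemma 1 is Razborov's argument on submodular complexity measures [15], and the passage to a symmetric function in lemma 2 is in the spirit of Berkowitz's slice functions [16]. We also use the hub sets of Thorup and Zwick [17], conditioning until a potential stops growing as in [18], and the density-restoring step of [19].

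## 3 Notation and preliminaries

**Energies.** The label set is $\mathcal P=\mathbb Z_q$, $q\ge2$. A *language* $\Gamma$ is a finite set of potentials with values in $[0,1]$. An *energy over $\Gamma$* is
$$E(x)=\sum_C w_C\,\theta_C(x_C),\qquad \theta_C\in\Gamma,\quad w_C\ge0,\quad \sum_Cw_C=1,$$
where each $x_C$ is a tuple of distinct variables. The *standard LP relaxation* $\mathrm{LP}(E)$ is the minimum of $\sum_C w_C\,\mu_C[\theta_C]$ over distributions $\mu_C$ on the labelings of $C$ that agree on their single-variable marginals $\mu_i$. Throughout, $\mu[f]$ is the integral of $f$ with respect to $\mu$. For functions of a labeling, $\mathbb E$ is the uniform average.

**The Sherali–Adams hierarchy.** The characters of $\mathcal P^m$ are the functions $\chi(x)=\exp(2\pi\mathrm i\langle a,x\rangle/q)$, with $\operatorname{supp}\chi=\{i:a_i\neq0\}$. We write $\hat f(\chi)=\mathbb E[f\bar\chi]$. A *pseudo-density of level $\ell$* is a function $D:\mathcal P^m\to\mathbb R$ such that

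- $\mathbb ED=1$, and $\hat D(\chi)=0$ when $|\operatorname{supp}\chi|>\ell$;
- the marginal $D_I=\mathbb E[D\mid x_I]$ is nonnegative when $|I|\le\ell$.

Pseudo-densities correspond to consistent families of distributions on the sets of at most $\ell$ variables. If the potentials of $E$ have order at most $\ell$, the Sherali–Adams bound is $\mathrm{SA}_\ell(E)=\min_D\mathbb E[DE]\ge0$. Every Fourier coefficient of $D$ has modulus at most 1, so
$$\sum_\chi|\hat D(\chi)|\le(qm)^\ell. \tag{1}$$

**Submodular functions.** All set functions vanish on $\emptyset$, and sets are identified with their indicator vectors. Let $F$ be submodular on a ground set $U$, with base polytope $B(F)=\{b: b(S)\le F(S)\ \forall S,\ b(U)=F(U)\}$. We use the same letter for its Lovász extension [20] to $\mathbb R^U$:
$$F(y)=\max_{b\in B(F)}\langle b,y\rangle=F(U)\min_i y_i+\int_{\min y}^{\max y}F(\{y>t\})\,dt. \tag{2}$$
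The extension is sublinear. It also satisfies $F(y\vee z)+F(y\wedge z)\le F(y)+F(z)$ for the coordinate-wise maximum and minimum.

A *tilt* of $F$ is a function $G=F-\langle b,\cdot\rangle$ with $b\in B(F)$. A tilt is nonnegative on all of $\mathbb R^U$ and is invariant under adding a constant vector. For every point $p$, some tilt has $G(p)=0$. Nonnegativity gives
$$G(y+z),\ G(y\vee z),\ G(y\wedge z)\ \le\ G(y)+G(z). \tag{3}$$

## 4 General submodular relaxation

### 4.1 The model

**Definition 1.** A *submodular relaxation* $\mathcal R$ of size $N$ on $n$ variables consists of an *encoding* $\varphi:\mathcal P^n\to[0,1]^N$ and a *dictionary* of submodular functions $F_1,\dots,F_N$ on $\{0,1\}^N$. A *Lagrangian* of an energy $E$ is any function
$$L(y)=\sum_j\alpha_jF_j(y)+\langle c,y\rangle+c',\qquad\alpha_j\ge0,$$
such that $L(\varphi(x))=E(x)$ for all $x$. The bound of the relaxation is
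$$\mathcal R(E)=\sup_L\ \min_{y\in\{0,1\}^N}L(y),$$
with $\mathcal R(E)=-\infty$ if $E$ has no Lagrangian.

The minimum of $L$ over $[0,1]^N$ is attained at a vertex, so $\mathcal R(E)\le\min E$. As in [11], the encoding and the dictionary are fixed for each $n$. The coefficients of $L$ may depend on $E$ in any way, and nothing is required to be efficiently computable.

### 4.2 Special cases

**Linear constraints.** An equality satisfied by all $\varphi(x)$ can be added to $L$ with any multiplier. For an inequality, append its rescaled slack to $\varphi$ as one more coordinate. The same device handles constraints of the form $F_j(y)\le\langle a,y\rangle+a'$.

**Graph cuts.** The dictionary $\{-y_iy_j\}$ generates all pairwise submodular Lagrangians. If $\varphi$ lists the label indicators and the optimal values of the switching variables, we obtain the pairwise and high-order SMR of [1]. For a fixed language its size is polynomial in $n$. Appending the complements $1-\varphi_i$ gives roof duality and the nonsubmodular variant of [1].

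**Other submodular terms.** For fixed $r$ the cone of submodular functions of $r$ variables is finitely generated, so a dictionary of polynomial size covers all terms of order $r$. One may also give each potential, on each tuple of variables, its own submodular extension depending on all $N$ coordinates.

**Linear programs.** An LP relaxation with $N$ inequalities is the case where $\varphi$ lists the rescaled slacks and the dictionary is not used [11, th. 2.3].

### 4.3 The role of the dictionary

The size of the dictionary has to be counted. Otherwise one small encoding would certify every energy.

**Theorem 1.** *For $0<\varepsilon\le1/2$ there is an encoding $\varphi:\mathcal P^n\to\{0,1\}^N$ with $N=O(\varepsilon^{-4}n\log q)$ that has the following property. Every $E:\mathcal P^n\to[0,1]$ equals $L\circ\varphi$ for a function $L$ that is submodular up to an additive constant and has $\min L\ge\min E-2\varepsilon$.*

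This is an adaptation of the construction of Balcan and Harvey [4], proved in appendix A. By theorem 5, no encoding of polynomial size achieves this with graph cuts. Thus general submodular functions cannot simply be replaced by graph cuts in our analysis.

## 5 Theoretical analysis

Sec. 5.1 proves two inequalities for a single submodular function. Sec. 5.2 applies them to relaxations.

### 5.1 Properties of Lovász extensions

#### 5.1.1 A strong Jensen inequality

For $N\ge2$ put $r=\lceil2\log_2N\rceil$ and $\Lambda=72\,r(r+2)\ln N$.

**Theorem 2.** *Let $F$ be submodular on $U$, $|U|\le N$. Let $\nu$ be a finitely supported nonnegative measure on vectors $z\in\mathbb R^U$. Put $p=\nu[z]$ and $\rho(i,j)=\nu[\,|z_i-z_j|\,]$. If $|e_i-e_j|\le\rho(i,j)/\Lambda$ for all $i,j$, then*
$$F(p+e)+F(p-e)\le2\,\nu[F]. \tag{4}$$

*Proof.* We need two lemmas. The *atoms* of a family of sets are the classes of elements that no member of the family separates.

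**Lemma 1** (after [15]). *Let $H$ be nonnegative and submodular, with $H(S)=H(U\setminus S)$ for all $S$. Every union $S$ of atoms of $O_1,\dots,O_r$ satisfies $H(S)\le2\sum_kH(O_k)$.*

*Proof.* Let $S_k$ be a uniformly random union of atoms of $O_1,\dots,O_k$. Then $H(S_0)=0$. The set $S_k$ is distributed as $(X\cap O_k)\cup(X'\setminus O_k)$, where $X,X'$ are independent copies of $S_{k-1}$. The complement of $X'\setminus O_k$ is distributed as $X\cup O_k$. Hence
$$\mathbb EH(S_k)\le\mathbb E\big[H(X\cap O_k)+H(X\cup O_k)\big]\le\mathbb EH(S_{k-1})+H(O_k).$$
Next, $H(X\triangle Y)\le H(X\cup Y)+H(X\cap Y)\le H(X)+H(Y)$ for all $X,Y$. Apply this to $S=S_r\triangle(S_r\triangle S)$, in which both sets are uniformly distributed, and take expectations. ∎

Symmetry is essential in lemma 1, and $F$ need not be symmetric. The next lemma finds a symmetric function in the directional derivative of $F$.

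**Lemma 2.** *Let $A_1,\dots,A_t\subseteq U$, with repetitions allowed, and let $s=\sum_k1_{A_k}$. If $e$ is constant on the atoms of these sets and $\|e\|_\infty\le1/(2r)$, then $F(s+e)+F(s-e)\le2\sum_kF(A_k)$.*

*Proof.* Subtracting a linear function from $F$ changes both sides equally. So we replace $F$ by a tilt $G$ with $G(s)=0$, and put $Q=\sum_kG(A_k)$.

The function $H_0(S)=G(s+1_S)$ is nonnegative and submodular, and it vanishes on $\emptyset$ and $U$. Let $z\in[0,1]^U$, let $k$ be an integer and let $0<\theta<1$. Since $s$ is integral,
$$\{s+z>k+\theta\}=\{s+1_{\{z>\theta\}}>k\}.$$
By (2), $H_0(z)=G(s+z)$ whenever $\max z-\min z\le1$. For an arbitrary $z$ and small $\epsilon>0$, sublinearity and $G(s)=0$ then give
$$H_0(z)=G(s+\epsilon z)/\epsilon\le\min\{G(z),\,G(s+z)\}.$$

The seminorm $H(z)=H_0(z)+H_0(-z)$ is the Lovász extension of the symmetric submodular function $H_0(S)+H_0(U\setminus S)$. For $R\subseteq\{1,\dots,t\}$ let $s_R=\sum_{k\in R}1_{A_k}$. Then
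$$H(s_R)\le G(s_R)+G(s-s_R)\le Q.$$
Let $O_R$ be the set on which $s_R$ is odd. Its indicator is an alternating sum of the indicators of the sets $\{s_R\ge k\}$. Therefore $H(O_R)\le\sum_{k\ge1}H(\{s_R\ge k\})=H(s_R)\le Q$.

For a uniformly random $R$, the set $O_R$ separates two given elements of different atoms with probability $1/2$. Since $\binom N22^{-r}<1$, some $r$ sets $O_R$ have the same atoms as $A_1,\dots,A_t$. By lemma 1, every level set of $e$ has $H$-value at most $2rQ$. The range of $e$ has length at most $1/r$, so $G(s+e)+G(s-e)=H(e)\le2Q$. ∎

We return to theorem 2. Replace $F$ by a tilt, and replace each vector $z$ by its level sets, weighted as in (2). This preserves $\rho$ and $\nu[F]$, and changes $p$ by a constant vector. So we may assume that $\nu$ is a measure on nonempty proper subsets of $U$.

Call a pair $(\nu,e)$ *admissible* if (4) holds for it. By sublinearity, admissible pairs form a convex cone. This cone contains every pair $(\nu,0)$, and a constant vector may be added to $e$ freely. We shall split $e$ according to scale and apply lemma 2 at each scale.

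For $A$ in the support of $\nu$ let $\sigma(A)=\min\{\rho(i,j):i\in A,\ j\notin A\}>0$. For an integer $k$ put
$$\lambda_k(A)=\frac{4\ln N}{\max\{2^k,\sigma(A)\}}\ \text{ if }\sigma(A)\ge2^k/N^2,\qquad\lambda_k(A)=0\ \text{ otherwise}.$$
Summing separately over $2^k\le\sigma(A)$ and $\sigma(A)<2^k\le N^2\sigma(A)$ gives
$$\sum_k2^k\lambda_k(A)\le4(r+2)\ln N. \tag{5}$$

Let $\mathcal S_k$ be a random multiset in which the sets $A$ have independent Poisson multiplicities with means $\lambda_k(A)\nu(A)$. A set with $\lambda_k(A)=0$ separates some pair at distance less than $2^k/N^2$, so all such sets together have measure at most $2^{k-1}$.

Suppose $\rho(i,j)>2^k$. Every set separating $i$ from $j$ has $\sigma(A)\le\rho(i,j)$. So the expected number of members of $\mathcal S_k$ separating them is at least $\frac{\rho(i,j)}2\cdot\frac{4\ln N}{\rho(i,j)}=2\ln N$. By the union bound, with probability at least $1/2$ all atoms of $\mathcal S_k$ have diameter at most $2^k$. We condition on this event, which at most doubles the expected multiplicities.

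On each atom of $\mathcal S_k$, let $f_k$ equal the value of $e$ at one representative of that atom. Then $\|f_k-e\|_\infty\le2^k/\Lambda$. For a sufficiently small $k_0$ we have $f_{k_0}=e$. Take $k_1>k_0$ with $2^{k_1}$ at least the diameter of $U$, and replace $\mathcal S_{k_1}$ by the empty family, so that $f_{k_1}$ is constant.

The vector $f_k-f_{k+1}$ is constant on the atoms of $\mathcal S_k+\mathcal S_{k+1}$ and has norm at most $3\cdot2^k/\Lambda$. Viewing multisets as counting measures, lemma 2 shows that
$$\Big(\frac{6r\,2^k}{\Lambda}(\mathcal S_k+\mathcal S_{k+1}),\ f_k-f_{k+1}\Big)$$
is admissible. Sum these pairs over $k_0\le k<k_1$ and take expectations. We obtain an admissible pair $(\nu',e)$, and (5) gives
$$\nu'(A)\le\frac{18r}{\Lambda}\sum_k2^k\lambda_k(A)\,\nu(A)\le\nu(A).$$
Adding the admissible pair $(\nu-\nu',0)$ proves (4). ∎

We use theorem 2 in the following form. If $G$ is a tilt and $e$ is $(\delta/\Lambda)$-Lipschitz with respect to $\rho$, then
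$$G(\delta p+e)\le2\delta\,\nu[G]. \tag{6}$$

#### 5.1.2 Tilts under a pseudo-density

The next theorem says that one submodular function can hardly tell a randomly placed pseudo-density from a true density. For a tuple $T=(t_1,\dots,t_m)$ of distinct elements of $[n]=\{1,\dots,n\}$ we write $x_T=(x_{t_1},\dots,x_{t_m})$.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $d\ge1$ be an integer, let $D$ be a pseudo-density of level $\ell=50d$ on $\mathcal P^m$, and let $n\ge(qm)^{c_0d}$. Let $F$ be submodular on $U$ with $|U|\le n^d$, and let $\varphi:\mathcal P^n\to\mathbb R^U$ be arbitrary. Then for all but a fraction $n^{-2d}$ of the tuples $T$, every tilt $G$ of $F$ satisfies*
$$\mathbb E[D(x_T)\,g]\ \ge\ -n^{-1/20}\,\mathbb Eg-n^{-2d}\max g,\qquad\text{where } g=G\circ\varphi. \tag{7}$$

The tilt may depend on $T$. Since $B(F)$ can have $|U|!$ vertices, a union bound over tilts is not available.

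*Proof.* We use two lemmas of a known type, proved in appendix B.

**Lemma 3** (cf. [11]). *Let $0<\gamma,\tau<1$, and let a real function $f$ of $\mathcal P$-valued variables satisfy $\mathbb E|f|+\tau\max|f|\le B$. There is a set $R$ of at most $8\ell\gamma^{-2}\ln\frac4{\gamma\tau}$ variables such that $|\hat f(\chi)|\le\gamma B$ whenever $|\operatorname{supp}\chi|\le\ell$ and $\operatorname{supp}\chi\not\subseteq R$.*

**Lemma 4** ([17]). *For a pseudometric $\rho$ on at most $N$ points there are sets $H_i$ of $O(\log^2N)$ points with the following property. For all $i,j$, some $h\in H_i\cap H_j$ satisfies $\rho(i,h)+\rho(h,j)\le O(\log N)\,\rho(i,j)$.*

Put
$$N=n^d,\quad K=(qm)^\ell,\quad k=20d,\quad\tau=n^{-4d},\quad\gamma=n^{-1/10},\quad M=\lceil n^{1/10}\rceil.$$
Taking $c_0$ large ensures that $m\le K\le n^{1/100}$, that $d\le\log_2n$, and that $n$ exceeds any given absolute constant. The notation $\tilde O$ hides fixed powers of $\log n$.

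**Step 1: objects that do not depend on $T$.** The functions $\varphi_i$ and $F\circ\varphi$ span a space $\mathcal L$ of dimension at most $N+1$. It contains $G\circ\varphi$ for every tilt $G$. Choose $\dim\mathcal L$ labelings $x^s$ that maximize the absolute determinant of a basis of $\mathcal L$ evaluated at them. By Cramer's rule, $\max|f|\le\sum_s|f(x^s)|$ for all $f\in\mathcal L$. Let $\omega$ be the measure with mass $\tau$ at each $x^s$, and let $z^\circ=\omega[\varphi]$.

For $W\subseteq[n]$ and $a\in\mathcal P^W$, let $\mathbb E_a$ be the expectation conditioned on $x_W=a$. Define
$$\nu_a=\mathbb E_a+\omega,\qquad p_a=\nu_a[\varphi],\qquad\rho_a(i,j)=\nu_a[\,|\varphi_i-\varphi_j|\,].$$
Choose a tilt $G_a$ with $G_a(p_a)=0$, and put $f_a=G_a\circ\varphi$ and $Q_a=\nu_a[f_a]$. Two tilts differ by a linear function, so for every $g=G\circ\varphi$
$$Q_a=\nu_a[g]-G(p_a)\le\nu_a[g]. \tag{8}$$

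Every $f\in\mathcal L$, restricted to $x_W=a$, satisfies the hypothesis of lemma 3 with $B=\nu_a[\,|f|\,]$. Let $R_0$ be the set that the lemma gives for $f_a$. Take the sets $H_i$ of lemma 4 for $\rho_a$, and let $R_i$ be the union of the sets given by lemma 3 for the functions $\varphi_i-\varphi_h$, $h\in H_i$. All these sets depend only on $(W,a)$, and their sizes are $\tilde O(n^{1/5})\le n^{1/4}/m$.

Take Fourier coefficients under $\mathbb E_a$. By passing through a common hub, we get a number $\gamma'=O(\gamma\log N)$ such that, for $|\operatorname{supp}\chi|\le\ell$,
$$|\hat f_a(\chi)|\le\gamma'Q_a\quad\text{if }\operatorname{supp}\chi\not\subseteq R_0, \tag{9}$$
$$|\hat\varphi_i(\chi)-\hat\varphi_j(\chi)|\le\gamma'\rho_a(i,j)\quad\text{if }\operatorname{supp}\chi\not\subseteq R_i\text{ and }\operatorname{supp}\chi\not\subseteq R_j. \tag{10}$$

Finally, define the potential $\Phi(W)=\mathbb E\,F(\mathbb E[\varphi\mid x_W]+z^\circ)$. By convexity it is nondecreasing in $W$. Its differences do not change when $F$ is replaced by a tilt. Hence, for every $g=G\circ\varphi$,
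$$\Delta:=\Phi([n])-\Phi(\emptyset)\le\mathbb E\,G(\varphi+z^\circ)\le\mathbb Eg+\omega[g]. \tag{11}$$

**Step 2: choosing $T$ and $W$.** Call $T$ *bad* if (7) fails for some tilt. Suppose that more than a fraction $n^{-2d}$ of the tuples are bad, and draw $T$ uniformly from the bad ones.

Choose a largest set of positions $J\subseteq[m]$ for which some values $t_J$ have $\Pr[T_J=t_J]\ge n^{-|J|/2}$. This probability is at most $n^{2d}(n-m)^{-|J|}\le n^{2d-3|J|/4}$, so $|J|\le8d$.

Condition on $T_J=t_J$, and let $T'$ be the set of entries of $T$ in the other positions. By the maximality of $J$, any $s$ further positions take prescribed values with conditional probability at most $n^{-s/2}$. So for every fixed set $R$,
$$\Pr[\,|T'\cap R|\ge s\,]\le(m|R|/\sqrt n)^s. \tag{12}$$

Draw $T^1,\dots,T^M$ independently from this conditional distribution, and draw $s$ uniformly from $[M]$. Let $T=T^s$, and let $W$ consist of the entries of $t_J,T^1,\dots,T^{s-1}$. Then $T$ is independent of $W$. Call $a\in\mathcal P^W$ *exceptional* if $|T'\cap R_i|>k$ for some $i\in U\cup\{0\}$. Each of the following holds with probability at least $3/4$.

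1. $T'\cap W=\emptyset$. This follows from (12) and $|W|\le Mm$.
2. $\Phi(W\cup T')-\Phi(W)\le4\Delta/M$. The $M$ increments are nonnegative and sum to at most $\Delta$, so Markov's inequality applies.
3. At most a fraction $8n^{-4d}$ of the $a$ are exceptional. By (12), the expected fraction is at most $2Nn^{-k/4}=2n^{-4d}$.

Fix $T$ and $W$ with all three properties. We show that $T$ satisfies (7) for every tilt, contradicting that it is bad.

**Step 3: a bound on $G_a$ near the pseudo-mean.** Fix a non-exceptional $a$. Let $D'$ be the function of $x_{T'}$ obtained from $D(x_T)$ by substituting $x_W=a$. Its Fourier coefficients vanish on supports larger than $\ell$, and by (1) their moduli sum to at most $K$. Since $2k+|J|\le\ell$, its marginals satisfy $0\le D'_I\le K$ for all $I\subseteq T'$ with $|I|\le2k$. Put
$$\kappa=\mathbb E_aD'\in[0,K],\qquad I_i=R_i\cap T',\qquad\delta=2\gamma'K\Lambda,$$
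$$\eta_a=\mathbb E_a\,G_a\big(\mathbb E_a[\varphi\mid x_{T'}]+z^\circ\big).$$
The number $\eta_a\ge0$ is defined for every $a$. Because $G_a(p_a)=0$, its average over all $a$ equals $\Phi(W\cup T')-\Phi(W)$.

We first replace $\varphi$ by a map whose coordinates depend on few variables each. Let $\chi$ have support in $T'$ of size at most $\ell$. By (10), the map $i\mapsto\hat\varphi_i(\chi)$ is $\gamma'$-Lipschitz for $\rho_a$ on the set $\{i:\operatorname{supp}\chi\not\subseteq I_i\}$. A real Lipschitz function extends to the whole space with the same constant (McShane's lemma). Extending the real and imaginary parts gives a $2\gamma'$-Lipschitz vector $e(\chi)\in\mathbb C^U$. If the set is empty, take $e(\chi)=0$. Summing over these $\chi$, define
$$Y(x)=\operatorname{Re}\sum_\chi\big(\hat\varphi(\chi)-e(\chi)\big)\chi(x).$$
The coordinate $Y_i$ depends only on $x_{I_i}$, and $|I_i|\le k$.

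Let $D''$ be $D'$ or one of its marginals. The vector $\mathbb E_a[D''Y]-\mathbb E_a[D''\varphi]$ equals $-\operatorname{Re}\sum_\chi e(\chi)\,\mathbb E_a[D''\chi]$, so it is $2\gamma'K$-Lipschitz. By (6),
$$G_a\big(\delta p_a\pm(\mathbb E_a[D''Y]-\mathbb E_a[D''\varphi])\big)\le2\delta Q_a. \tag{13}$$

For $I\subseteq T'$ with $|I|\le2k$, consider the vectors
$$u^I=\mathbb E_a[D'_IY]+\kappa z^\circ+\delta p_a,\qquad u=\mathbb E_a[D'Y]+\kappa z^\circ+\delta p_a.$$
The vector $u^I$ is the sum of $\mathbb E_a\big[D'_I\,(\mathbb E_a[\varphi\mid x_{T'}]+z^\circ)\big]$ and a vector of the form in (13). Since $0\le D'_I\le K$, sublinearity gives
$$G_a(u^I)\le K\eta_a+2\delta Q_a.$$

Whenever $I\supseteq I_i$ we have $u^I_i=u_i$. It follows that
$$u=\bigvee_{|I|\le k}\ \bigwedge_{|I'|\le k}u^{I\cup I'}.$$
Indeed, in coordinate $i$ every inner minimum is at most $u_i$ (take $I'=I_i$), and for $I=I_i$ it equals $u_i$. The expression has at most $(m+1)^{2k}\le K$ terms, so (3) gives $G_a(u)\le K^2\eta_a+2K\delta Q_a$. One more use of (13) yields
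$$G_a(y)\le K^2\eta_a+4K\delta Q_a\qquad\text{for }\ y=\mathbb E_a[D'\varphi]+\kappa z^\circ+2\delta p_a. \tag{14}$$

**Step 4: from one tilt to all tilts.** Consider the linear functional
$$\Theta[f]=\mathbb E_a[D'f]+\kappa\,\omega[f]+2\delta\,\nu_a[f],$$
for which $\Theta[\varphi]=y$. Since $f_a\ge0$ and $D'_{I_0}\ge0$, inequality (9) gives
$$\Theta[f_a]\ge\mathbb E_a[(D'-D'_{I_0})f_a]\ge-K\gamma'Q_a\ge-K\delta Q_a.$$

Let $G$ be any tilt and $g=G\circ\varphi$. The difference $G-G_a$ is linear, so
$$\Theta[g]-\Theta[f_a]=G(y)-G_a(y)\ge-G_a(y).$$
Combining the last two displays with (14) and (8), we get
$$\mathbb E_a[D'g]\ge-K^2\eta_a-7K\delta\,\nu_a[g]-K\omega[g].$$

For exceptional $a$ we use the trivial bound $\mathbb E_a[D(x_T)g]\ge-K\max g$. Average over $a$, and apply properties 2 and 3 together with (11):
$$\mathbb E[D(x_T)g]\ge-\Big(\frac{4K^2}M+7K\delta\Big)\big(\mathbb Eg+\omega[g]\big)-K\omega[g]-8Kn^{-4d}\max g.$$
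The first bracket is $\tilde O(n^{-2/25})\le n^{-1/20}$, and $\omega[g]\le2n^{-3d}\max g$. This proves (7) for $T$, which is the required contradiction. ∎

### 5.2 Tightness of the lower bounds

#### 5.2.1 Comparison with the Sherali–Adams hierarchy

For an energy $E$ on $m$ variables, let $E_T(x)=E(x_T)$ be its copy on the variables $T$ among $n$. Clearly $\min E_T=\min E$.

**Theorem 4.** *Let $d\ge1$ be an integer, let $E$ be an energy on $m$ variables with potentials of order at most $50d$, and let $n\ge(qm)^{c_0d}$. For every submodular relaxation $\mathcal R$ of size at most $n^d$ on $n$ variables, all but a fraction $3n^{-d}$ of the tuples $T$ satisfy*
$$\mathcal R(E_T)\le\mathrm{SA}_{50d}(E)+2n^{-1/20}.$$

*Proof.* Let $N$ be the size of $\mathcal R$, and let $D$ attain $\mathrm{SA}_{50d}(E)$. Apply theorem 3 to each pair $(F_j,\varphi)$. Apply it also to the submodular function $\max\{y_1-y_2,0\}$, which is its own tilt, with each of the encodings $(\varphi_i,0)$ and $(1-\varphi_i,0)$. We conclude that, for all but a fraction $3Nn^{-2d}\le3n^{-d}$ of the tuples, (7) holds for all tilts of all $F_j$ and for all the functions $\varphi_i$ and $1-\varphi_i$. Fix such a $T$.

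Let $L$ be a Lagrangian of $E_T$ and let $\beta=\min L$. We may assume $\beta\ge0$. By (2) and the minimax theorem, there are $b_j\in B(F_j)$ for which the affine function
$$A(y)=\sum_j\alpha_j\langle b_j,y\rangle+\langle c,y\rangle+c'-\beta$$
is nonnegative on $[0,1]^N$. Such a function is a nonnegative combination of $1$, $y_i$ and $1-y_i$. Moreover,
$$L-\beta=A+\sum_j\alpha_j\big(F_j-\langle b_j,\cdot\rangle\big).$$

Substitute $y=\varphi(x)$. This writes $E_T-\beta$ as a nonnegative constant plus at most $3N$ nonnegative functions $g_s$, each satisfying (7). Their sum is at most $E_T-\beta\le1$. Multiplying by $D(x_T)$ and averaging gives
$$\mathrm{SA}_{50d}(E)-\beta\ge-n^{-1/20}\sum_s\mathbb Eg_s-3Nn^{-2d}\ge-2n^{-1/20}.\qquad∎$$

#### 5.2.2 Comparison with the standard LP relaxation

**Theorem 5.** *Let $E_0$ be an energy over a language $\Gamma$, let $\varepsilon>0$ and let $d\ge1$ be an integer. For all sufficiently large $n$ and every submodular relaxation $\mathcal R$ of size at most $n^d$ on $n$ variables, some energy $E$ over $\Gamma$ on $n$ variables has*
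$$\min E\ge\min E_0-\varepsilon\qquad\text{and}\qquad\mathcal R(E)\le\mathrm{LP}(E_0)+\varepsilon.$$

*Proof.* The following lemma is a constant-level form of the theorem of Ghosh and Tulsiani [14]. Their theorem is stated for predicates, so appendix C gives a proof for real-valued potentials.

**Lemma 5.** *For every $\varepsilon>0$ and every $\ell$ at least the order of the potentials, some energy $E_1$ over $\Gamma$ has $\min E_1\ge\min E_0-\varepsilon$ and $\mathrm{SA}_\ell(E_1)\le\mathrm{LP}(E_0)+\varepsilon$.*

Increase $d$ so that $50d$ is at least the order of the potentials. Take $E_1$ from lemma 5 with $\ell=50d$ and error $\varepsilon/2$. Theorem 4 then provides the required $E=(E_1)_T$. ∎

So for every language, the worst additive gap and the worst ratio of the standard LP are approached by every family of submodular relaxations of polynomial size. In particular, such a family can be exact on all energies over $\Gamma$ only if the standard LP is. The bound is sharp, because the standard LP is itself a relaxation of polynomial size in the sense of definition 1.

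#### 5.2.3 Associative and permuted $\mathcal P^n$-Potts potentials

Suppose that the non-unary potentials are associative or permuted $\mathcal P^n$-Potts, up to additive constants. Then the bound of the original SMR equals $\mathrm{LP}(E)$ [1, th. 4 and 6], and theorem 5 gives the following.

**Corollary 1.** *For every such language, the SMR of [1] has the smallest worst-case integrality gap among all submodular relaxations of polynomial size. For the Potts model with unary potentials and $q\ge3$ labels, every such relaxation has worst-case ratio $\min E/\mathcal R(E)$ at least $2-2/q-o(1)$.*

Here a nonpositive bound on a positive minimum counts as an infinite ratio. For the second claim take the example of Kleinberg and Tardos [21], which is the complete graph on $q$ nodes with unit Potts weights and a large penalty for label $i$ at node $i$. Before normalization its minimum is $q-1$. Giving node $i$ the uniform distribution on the other labels costs $q/2$ in the LP.

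#### 5.2.4 Non-associative potentials

**Corollary 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. For every submodular relaxation $\mathcal R$ of size at most $n^{c\log n/\log\log n}$ on $n$ binary variables, some energy $E$ with potentials $[x_i=x_j]$ has $\min E\ge1/2-\varepsilon$ and $\mathcal R(E)\le2\varepsilon$.*

*Proof.* Charikar, Makarychev and Makarychev [22] prove that there is $\beta>0$ such that, for all large $m$, some energy of this form on $m$ variables has minimum at least $1/2-\varepsilon$ and Sherali–Adams bound at most $\varepsilon$ at level $m^\beta$ (see also [11, remark 2.5]). Take $d=\lceil c\log n/\log\log n\rceil$ and $m=\lceil(50d)^{1/\beta}\rceil$. For small $c$ we have $(2m)^{c_0d}\le n$, so theorem 4 applies. ∎

On the same energies, the $0.878$ guarantee of Goemans and Williamson [23] shows that the semidefinite bound is at least $0.43-2\varepsilon$. No submodular relaxation of this size can therefore reproduce it, even approximately.

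## 6 Conclusion

At polynomial size, submodular relaxation and the standard LP relaxation have the same worst-case strength for every finite family of potentials. A new encoding or a new submodular function can make the bound faster to compute, or tighter on particular instances, but it cannot reduce the integrality gap.

Two questions remain. Our size bound for non-associative energies is $n^{\Omega(\log n/\log\log n)}$, and we do not know whether the bound $2^{n^{\Omega(1)}}$ known for LPs [12] holds for submodular relaxations. Also, as in [11], the relaxation must serve all energies on $n$ variables, and the hard energy is supported on a small random subset of them. Relaxations designed for one sparse graph, such as a grid, are not covered.

## Appendix A. Proof of theorem 1

Let $\gamma=\varepsilon^2/4$. Split the ground set into $s=O(\gamma^{-1}n\log q)$ blocks of $\lceil2/\gamma\rceil$ elements, and let $A_x$ contain one random element of each block. By the Chernoff and union bounds, we can ensure $|A_x\cap A_{x'}|\le\gamma s$ for all $x\ne x'$. Put $\varphi(x)=1_{A_x}$.

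Given $E$, let $h=\varepsilon+(E-\min E)/2$, which takes values in $[\varepsilon,1]$. For sets $J$ of at most $4/\varepsilon$ labelings define
$$A(J)=\bigcup_{x\in J}A_x,\qquad c(J)=\sum_{x\in J}h(x)-\gamma\binom{|J|}2.$$
In this range $c$ is nondecreasing and $c(J)\ge\varepsilon|J|/2$. Let
$$G(S)=\min\Big\{1,\ \min_J\big(c(J)+|S\setminus A(J)|/s\big)\Big\}.$$
This function is nonnegative and nondecreasing. The submodular inequality for $S,S'$ therefore holds if $G(S)=1$ or $G(S')=1$.

Otherwise the minimizers $J,J'$ have fewer than $2/\varepsilon$ elements each, so $J\cap J'$ and $J\cup J'$ may be used for $S\cap S'$ and $S\cup S'$. This lowers the sum of the $c$-terms by exactly $\gamma|J\setminus J'|\,|J'\setminus J|$. The total count of uncovered elements can grow only through elements of $(A(J)\cap A(J'))\setminus A(J\cap J')$, by one each. There are at most $\gamma s|J\setminus J'|\,|J'\setminus J|$ of them. Hence $G$ is submodular.

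For $S=A_x$, a set $J\ni x$ gives a value of at least $h(x)$, with equality for $J=\{x\}$. A set $J\not\ni x$ gives at least $\varepsilon|J|/2+1-\gamma|J|\ge1$. So $G(A_x)=h(x)$, and $L=2G+\min E-2\varepsilon$ has the required properties. ∎

## Appendix B. Proofs of lemmas 3 and 4

*Proof of lemma 3.* Assume $B=1$. Greedily choose characters $\chi_1,\dots,\chi_t$ with supports of size at most $\ell$ and with $|\hat f(\chi_s)|>\gamma$, each involving a variable that no earlier one involves. When no further choice is possible, let $R$ be the union of the supports.

Let $X_s=\operatorname{Re}(\zeta_s\bar\chi_s)$, where $|\zeta_s|=1$ is chosen so that $\mathbb E[fX_s]=|\hat f(\chi_s)|$. Because of the new variables, the $X_s$ are martingale differences bounded by 1. If $t\ge1$, Azuma's inequality for $X=\sum_sX_s$ gives
$$\gamma t<\mathbb E[fX]\le\frac{\gamma t}2+\frac t\tau\Pr\Big[|X|>\frac{\gamma t}2\Big]\le\frac{\gamma t}2+\frac{2t}\tau e^{-\gamma^2t/8}.$$
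Hence $t\le8\gamma^{-2}\ln\frac4{\gamma\tau}$, and $|R|\le\ell t$. ∎

*Proof of lemma 4.* Let $b=\lceil4\ln4N\rceil$ and let $U_0$ be the whole space. Let $B_t(i)$ consist of the $b$ points of $U_t$ nearest to $i$. If $|U_t|\le b$, put $B_t(i)=U_t$ and stop. Otherwise choose $U_{t+1}\subseteq U_t$ of at most half the size that meets every $B_t(i)$. Keeping each point with probability $1/4$ achieves this with positive probability. Let $H_i=\bigcup_tB_t(i)$.

Given $i$ and $j$, let $i_t$ alternate between them, and let $h_t\in B_t(i_t)$ be a point of $U_t$ nearest to $i_t$. Then $\rho(i_0,h_0)=0$. If $h_t\notin B_t(i_{t+1})$, then
$$\rho(i_{t+1},h_{t+1})\le\rho(i_{t+1},h_t)\le\rho(i_t,h_t)+\rho(i,j).$$
The first $t$ with $h_t\in B_t(i_{t+1})$ is at most $\log_2N$. For this $t$, the point $h_t$ lies in $H_i\cap H_j$ and satisfies $\rho(i,h_t)+\rho(h_t,j)\le(2t+1)\rho(i,j)$. ∎

## Appendix C. Proof of lemma 5

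The argument follows the pattern of [14] and [24]. We prove both bounds with error $O(\varepsilon)$, which suffices.

**The energy.** Fix an optimal LP solution $(\mu_i,\mu_C)$ of $E_0$. Replace every variable by $h$ copies. Draw $Ah$ potentials independently, each by choosing $C$ with probability $w_C$ and applying $\theta_C$ to uniformly random copies of its variables.

For a fixed labeling of the copies, one draw has expected value at least $\min E_0$. Let $A$ be a large constant. By Hoeffding's inequality and the union bound, with probability tending to 1 as $h\to\infty$, the average of the drawn potentials is at least $\min E_0-\varepsilon$ on every labeling. Likewise, the average of the numbers $\mu_C[\theta_C]$ is at most $\mathrm{LP}(E_0)+\varepsilon$.

Choose $r$ so that $\zeta=\ell^2(1-\varepsilon)^r$ satisfies $2\zeta q^\ell\le\varepsilon$. The expected number of cycles of length at most $\ell(4r+1)$ in the factor graph is bounded as $h\to\infty$. Delete one potential from each such cycle, and let $E_1$ be the average of the rest. With high probability this changes the two averages by $o(1)$.

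**Local distributions.** Let $S$ be a set of at most $\ell$ variables. The nodes of the factor graph within distance $2r$ of $S$ induce a forest. Otherwise, contracting the breadth-first trees rooted in $S$ would reveal a cycle of length at most $\ell(4r+1)$.

Remove each potential of this forest independently with probability $\varepsilon$. Label the remaining components independently, each by the tree-structured distribution with marginals $\mu_i$ and $\mu_C$. Let $\pi_S$ be the resulting law of $x_S$.

Let $S'\subseteq S$, and use the same removals for both forests. The two laws of $x_{S'}$ then agree, unless two variables of $S'$ are joined by a surviving path that leaves the forest of $S'$. Such a path contains at least $r$ potentials. Hence the marginal of $\pi_S$ on $S'$ is within total variation distance $\zeta$ of $\pi_{S'}$.

**The pseudo-density.** Define the real function
$$D=\varepsilon+(1-\varepsilon)\sum_{|\operatorname{supp}\chi|\le\ell}\pi_{\operatorname{supp}\chi}[\bar\chi]\;\chi .$$
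For $|S|\le\ell$, the marginal $D_S$ differs pointwise from $\varepsilon+(1-\varepsilon)q^{|S|}\pi_S$ by at most $2\zeta q^\ell\le\varepsilon$. So $D_S\ge0$, and $D$ is a pseudo-density of level $\ell$. Taking $S$ to be the variables of a potential gives $\mathbb E[D\theta_C]\le\mu_C[\theta_C]+3\varepsilon$. Therefore $\mathrm{SA}_\ell(E_1)\le\mathrm{LP}(E_0)+O(\varepsilon)$. ∎
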